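# The Cost of Irrelevant Covariates in Efficient Estimation of Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of an average treatment effect when some categorical and continuous covariates are irrelevant, meaning that they do not enter the propensity score. There are $q$ relevant and $m$ irrelevant continuous covariates. The relevant categorical covariates form a fixed number of cells, and the irrelevant ones form about $n^\theta$ cells, with $\theta<1$. The propensity score and the density of the relevant covariates have Hölder smoothness $\alpha$, the outcome regressions have smoothness $\beta$, and the conditional density of the irrelevant covariates has smoothness $\gamma\ge0$. We assume bounded outcomes, overlap, densities bounded above and below, and $\alpha+\beta>q/2$. With the smoothness and the set of irrelevant covariates known, a uniformly efficient estimator exists if and only if
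$$\frac{\alpha+\gamma}{q}+\frac{(1-\theta)\beta}{q+m}>\frac12 .$$
Below this threshold we prove a minimax lower bound. We attain its exponent whenever $\gamma=0$ and, for $\gamma>0$, in an explicit region that includes a neighborhood of the threshold. When $\alpha+\gamma<q/2$, removing the irrelevant covariates rules out the root-$n$ rate, even in cases where keeping them permits efficient estimation.

*Key words and phrases:* Average Treatment Effect, Irrelevant Covariates, Mixed Data, Minimax Lower Bound, Semiparametric Efficiency.

## 1 Introduction

Observational studies usually record many more variables than were used to assign treatment. Li, Racine and Wooldridge (2004) exploit this fact. They estimate the propensity score with a kernel that smooths both categorical and continuous covariates, and rely on cross-validation to remove those on which the score does not depend. Taking the removal as accomplished, they obtain a root-$n$ limit theory when the score has $\nu\ge2$ derivatives and $\nu>q-2$, where $q$ counts only the relevant continuous covariates. It is natural to ask how far the smoothness requirement can be lowered, and whether it can always be stated in terms of the relevant dimension alone.

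The answer is known when all covariates are relevant. Let the propensity score and the outcome regression have smoothness $\alpha$ and $\beta$. Robins et al. (2009) show that root-$n$ estimation requires $\alpha+\beta\ge q/2$. Liu et al. (2017), building on Robins et al. (2008), attain efficiency when $\alpha+\beta>q/2$ with no smoothness of the covariate density. One might therefore expect irrelevant covariates to affect only the asymptotic variance, as in Hahn (2004), and their distribution to play no part in the threshold.

We show that both expectations fail. A covariate $z$ that is irrelevant for treatment may affect the outcome, and its distribution may change quickly with a relevant covariate $x$. The resulting confounding is a product of three perturbations: one of the propensity score, one of the density of $z$ given $x$, and one of the outcome regression. In the Hölder model of Section 2, where $\alpha+\beta>q/2$, we determine exactly when this product obstructs efficient estimation. The threshold involves the number of irrelevant continuous covariates, the number of irrelevant cells, and the smoothness of their conditional density. The lower bounds cover every estimator, including one that is told which covariates are irrelevant. The obstruction disappears if the two groups of covariates are independent, as is assumed in the theory of cross-validated removal (Hall, Li and Racine (2007)).

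The main new device is a chain of perturbations at different resolutions with alternating signs. What pairs of observations reveal about one link of the chain is canceled by the next link, while the shift in the treatment effect survives.

Several tools come from earlier work. Our comparison of mixtures follows Robins et al. (2009), with observations grouped into clusters as in Shen et al. (2020). For $\gamma=0$ we also use moment matching, which Zeng et al. (2024) applied to treatment effects with many cells and Aronow and Lopatto (2026) applied to variance estimation under rough design. Hou and Li (2026) obtain rough-design bounds for conditional treatment effects. Those papers do not treat a propensity score that omits covariates. Our estimator combines a sample-split form of the higher order corrections of Liu et al. (2017) with the double cross-fitting of Newey and Robins (2018). Undersmoothing a single nuisance function is studied by McGrath and Mukherjee (2022) and McClean et al. (2024). When $\gamma=0$, the sufficiency of our condition is what the usual product of approximation errors suggests. Its necessity, the gain from $\gamma>0$, and the minimax exponents below the threshold are, to our knowledge, new.

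Section 2 gives the model, the estimator and the results. Section 3 works through two examples and states what remains open. The proofs are in the appendices.

## 2 The Model

We observe independent and identically distributed $o_i=(x_i,z_i,t_i,y_i)$, $i=1,\dots,n$, where $t_i\in\{0,1\}$ is the treatment and $y_i=y_i(t_i)$ is the outcome. The parameter of interest is $\tau=E[y_i(1)-y_i(0)]$. The relevant and irrelevant covariates are
$$x=(x^c,x^d)\in[0,1]^q\times\{1,\dots,K\},\qquad z=(z^c,z^d)\in[0,1]^m\times\{1,\dots,L\}.$$
Here $q\ge1$, $m\ge0$ and $K$ are fixed, while $L$ may grow with $n$. Write $v=(x,z)$, $p=q+m$ and $g_t(v)=E[y_i(t)\mid v_i=v]$. Densities and integrals refer to uniform probability measures. Let $f(x)$ be the density of $x_i$ and $f(z|x)$ the conditional density of $z_i$.

For $\nu>0$, the Hölder ball $\mathcal H^\nu(B)$ is defined separately for each value of the discrete arguments. Derivatives up to order $\lceil\nu\rceil-1$ are bounded by $B$, and those of that order are Hölder continuous with exponent $\nu-\lceil\nu\rceil+1$ and constant $B$. The class $\mathcal H^0(B)$ consists of all measurable functions bounded by $B$. Fix $\alpha,\beta>0$, $\gamma\ge0$ and $B>2$.

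Assumption **(A1)** (Unconfoundedness and irrelevance): $|y_i(t)|\le1$; given $v_i$, the treatment is independent of the potential outcomes; and $\Pr(t_i=1\mid x_i,z_i)=\mu(x_i)$.

Assumption **(A2)**: (i) $\mu$ and $f(x)$ belong to $\mathcal H^\alpha(B)$. (ii) $g_0,g_1\in\mathcal H^\beta(B)$. (iii) As a function of $v$, $f(z|x)\in\mathcal H^\gamma(B)$. (iv) $\mu$, $1-\mu$, $f(x)$ and $f(z|x)$ are at least $1/B$.

Assumption **(A3)**: (i) $\alpha+\beta>q/2$. (ii) $L\asymp n^\theta$ for some $0\le\theta<1$. If $m=0$, then $\theta>0$ and $L$ is even.

Under (A3)(i), efficient estimation would be possible if $z$ were absent. Any loss is therefore due to the irrelevant covariates.

Let $\mathcal P_n$ be the set of laws satisfying (A1)–(A3), and let $R_n=\inf_{\hat\tau}\sup_{P\in\mathcal P_n}E_P|\hat\tau-\tau|$. Define
$$\phi_P(o)=g_1(v)-g_0(v)+\frac{t\{y-g_1(v)\}}{\mu(x)}-\frac{(1-t)\{y-g_0(v)\}}{1-\mu(x)}.$$
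Its mean is $\tau$, and its variance is the efficiency bound of Hahn (1998). We call $\hat\tau$ *uniformly efficient* if
$$\hat\tau=n^{-1}\sum_{i=1}^n\phi_P(o_i)+o_p(n^{-1/2})\quad\text{uniformly over }\mathcal P_n. \tag{2.1}$$
The results are stated in terms of
$$a=\frac{\alpha+\gamma}{q},\qquad b=\frac{\beta}{p},\qquad A=a+(1-\theta)b. \tag{2.2}$$

### 2.1 Nonparametric Estimation of the Nuisance Functions

We describe the estimator of $E[y_i(1)]$. The control arm is handled in the same way, with $1-t_i$ and $1-\mu$ in place of $t_i$ and $\mu$. Set aside a fixed number of disjoint blocks of size $N=\lfloor n/\log n\rfloor$, one of them a pilot block. Let $\mathcal I$ index the remaining observations.

Put $\langle\chi,\chi'\rangle=E[t_i\chi(v_i)\chi'(v_i)]$. We estimate two functions $u$. The first is $w=1/\mu$, with argument $x$ and response $Y_i=1$. The second is $g_1$, with argument $(x,z)$ and response $Y_i=t_iy_i$. When treating them together we write $v$ for the argument and $f_1$ for its treated subdensity, which is $f(x)\mu(x)$ or $f(x)\mu(x)f(z|x)$. In both cases
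$$E[\{Y_i-t_i\chi(v_i)\}\chi'(v_i)]=\langle u-\chi,\chi'\rangle. \tag{2.3}$$

For dyadic $h$, a cell is a cube of side $h$ in the dyadic grid together with one value of the discrete arguments. The number $k(h)$ of cells is of order $h^{-q}$ for $w$ and $Lh^{-p}$ for $g_1$. Let $\Psi_h$ be a cellwise orthonormal basis of the piecewise polynomials, of degree $\lceil\alpha\rceil+\lceil\beta\rceil+\lceil\gamma\rceil$ for $w$ and degree $\lceil\beta\rceil$ for $g_1$. Define
$$\mathcal K_h(v,v')=\Psi_h(v)^\top\hat\Omega_h^{-1}\Psi_h(v'),$$
where $\hat\Omega_h$ is a pilot estimate of $\Omega_h=\int\Psi_h\Psi_h^\top f_1$.

Fix a small $\varepsilon\in(0,1-\theta)$. For each function choose a coarse bandwidth $h_0$ with $k(h_0)\asymp n^{1-\varepsilon}$ and a fine bandwidth $h_1\le h_0$. Take $\hat\Omega_{h_0}$ to be the pilot average of $t_i\Psi_{h_0}(v_i)\Psi_{h_0}(v_i)^\top$. If $h_1<h_0$, take $\hat\Omega_{h_1}=\int\Psi_{h_1}\Psi_{h_1}^\top\hat f_1$, with the pilot density estimator $\hat f_1$ given in Appendix B.

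Let $J=\lceil3/\varepsilon\rceil$ and $\hat u_0=0$. For $j=1,\dots,2J+1$, use a fresh block $I_j$ to compute
$$\hat u_j(v)=\hat u_{j-1}(v)+\frac1N\sum_{i\in I_j}\mathcal K_h(v,v_i)\{Y_i-t_i\hat u_{j-1}(v_i)\}, \tag{2.4}$$
with $h=h_1$ at step $J+1$ and $h=h_0$ at every other step. The final iterates, computed from separate blocks, are $\hat w$ and $\hat g_1$. Set
$$\hat\tau_1=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\big[\hat g_1(v_i)+t_i\hat w(x_i)\{y_i-\hat g_1(v_i)\}\big]. \tag{2.5}$$
The estimator $\hat\tau$ is $\hat\tau_1-\hat\tau_0$ truncated to $[-3,3]$. It is set to zero if a pilot matrix is singular.

### 2.2 The Threshold for Efficiency

**Theorem 2.1** *Under (A1)–(A3), a uniformly efficient estimator exists if and only if $A>1/2$. In that case $\hat\tau$ is uniformly efficient when $\varepsilon$ is small and $h_1=h_0$ for both nuisance functions.*

To interpret $A$, note that $n$ observations resolve functions of $x$ at scale $h=n^{-1/q}$ and functions of $(x,z)$ at scale $h'=n^{-(1-\theta)/p}$. At these scales the propensity score, the conditional density and the outcome regression can be perturbed by $h^\alpha$, $h^\gamma$ and $(h')^\beta$. The product of the three is $n^{-A}$.

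**Remark 2.1** The proof of sufficiency uses no smoothness of $f(x)$, and it uses the smoothness of $f(z|x)$ only in $x$. If $z_i$ is independent of $x_i$, then $\gamma$ may be taken arbitrarily large in that proof, and $\alpha+\beta>q/2$ suffices.

### 2.3 The Minimax Rate Below the Threshold

Define
$$\kappa=\begin{cases}a,&\gamma=0,\\ \max(a,b),&\gamma>0,\end{cases}\qquad\qquad\rho=\frac{A+\kappa}{1+2\kappa}. \tag{2.6}$$
If $A<1/2$, then $A<\rho<1/2$. The accuracy of the pilot density estimators is described by
$$e_1=\frac{\alpha}{2\alpha+q},\qquad e_2=\frac{(1-\theta)\min(\alpha,\gamma)}{2\min(\alpha,\gamma)+p}.$$
Put $e=e_1$ if $\kappa=a$, and $e=e_2$ otherwise. In either case $e>0$.

**Theorem 2.2** *Under (A1)–(A3), if $A<1/2$, then*
$$n^{-\rho-o(1)}\le R_n\le n^{-\min(\rho,\,A+e)+o(1)}.$$
*Thus $R_n=n^{-\rho+o(1)}$ whenever $\rho\le A+e$. This holds in each of the following cases:*

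*(i) $\gamma=0$;*

*(ii) $a\ge b$ and $\alpha\ge q/9$;*

*(iii) $A\ge1/2-e$.*

In particular, suppose nothing is assumed about $f(z|x)$ beyond upper and lower bounds. Then the minimax exponent below the threshold is
$$\frac{2\alpha/q+(1-\theta)\beta/(q+m)}{1+2\alpha/q}.$$
Every additional irrelevant continuous covariate lowers it.

### 2.4 Removing the Irrelevant Covariates

Under (A1), adjustment for $x$ alone identifies $\tau$. It can nevertheless be costly in rate.

**Theorem 2.3** *Under (A1)–(A3), if $a<1/2$, there is $c>0$ such that, for large $n$, every estimator $\tilde\tau$ based only on $(x_i,t_i,y_i)_{i\le n}$ satisfies*
$$\sup_{P\in\mathcal P_n}E_P|\tilde\tau-\tau|\ge c\,n^{-2a/(1+2a)}.$$

When $a<1/2<A$, efficient estimation is therefore possible, but error-free removal of the irrelevant covariates loses a power of $n$.

## 3 Examples

First take three relevant continuous covariates, Lipschitz nuisance functions ($\alpha=\beta=1$), $\gamma=0$ and a fixed number of cells. Then $A=1/3+1/(3+m)$.

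Table 1: The effect of $m$ irrelevant continuous covariates.

| $m$ | Best use of all covariates | Risk after removing $z$ |
|---|---|---|
| $1$ or $2$ | uniformly efficient | at least $cn^{-2/5}$ |
| $3$ | no uniformly efficient estimator | at least $cn^{-2/5}$ |
| $4$ or more | risk $n^{-2/5-3/(15+5m)+o(1)}$ | at least $cn^{-2/5}$ |

If instead all the irrelevant covariates are categorical, efficiency is attainable exactly when $\theta<1/2$.

Next take $\alpha=2$ and $\gamma=1$, the orders of smoothness that Li, Racine and Wooldridge (2004) use for the score and the density with a second order kernel. Their conditions allow $q\le3$, which lies well inside the region $a>1/2$. Suppose in addition that $\beta=2$ and $\theta=0$. By Theorem 2.1, efficiency is attainable for $q\le6$ and every $m\ge1$. For $q=7$ it is attainable exactly when $m\le20$. For $q=7$ and $m\ge22$, the minimax exponent is $\{6+14/(7+m)\}/13$.

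Two questions remain open. We have not determined the exponent when $\gamma>0$ and $\rho>A+e$. Also, our estimator is given the smoothness indices and the set of irrelevant covariates. The lower bounds continue to hold when these are unknown, but we make no claim about adaptive upper bounds.

## A Appendix A

Constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$ or $P$. Throughout, $n$ is sufficiently large.

### Definition of the priors

Let $D(x)$, $F(v)$ and $G(v)$ be bounded in absolute value by $1/4$, with $\int D\,dx=0$ and $\int F(x,z)\,dz=0$ for every $x$. For $y\in\{-1,1\}$, consider the two densities
$$p_\pm(o)=\{1+F(v)\}\big[(1-t)\{1+D(x)\}+t\{1\pm yG(v)\}\big]. \tag{A.1}$$
They correspond to laws satisfying (A1), with
$$f(x)=1+\frac D2,\qquad\mu=\frac1{2+D},\qquad f(z|x)=1+F,\qquad g_0=0,\qquad g_1=\pm G.$$
These laws belong to $\mathcal P_n$ if $D$, $F$ and $G$ have sufficiently small Hölder norms of orders $\alpha$, $\gamma$ and $\beta$. Their treatment effects are $\pm(T_0+T_1)$, where
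$$T_0=\int(1+F)G,\qquad T_1=\frac12\int D(1+F)G.$$

Given a prior on $(D,F,G)$, let $M_\pm$ be the resulting mixture laws of the sample. Let $H^2=\int(\sqrt{dM_+}-\sqrt{dM_-})^2$. With $E$ denoting the prior mean, define
$$d(o_1,\dots,o_\ell)=E\prod_{i\le\ell}p_+(o_i)-E\prod_{i\le\ell}p_-(o_i).$$

Call a sequence of priors *$\Delta$-hard* if the laws (A.1) lie in $\mathcal P_n$, $H^2\le1/4$, and $T_0/\Delta\to0$ and $T_1/\Delta\to c_*$ in probability for some $c_*>0$. In that case the total variation distance between $M_+$ and $M_-$ is at most $1/2$, so the two error probabilities of any test sum to at least $1/2$. Using the sign of an estimator as the test gives
$$R_n\gtrsim\Delta. \tag{A.2}$$

Our priors are functions of independent latent variables. Each variable is attached to a set of covariate values, called its *patch*. The values of $D,F,G$ at $v$ depend only on variables whose patches contain $v$. A *layer of size $k$* is a collection of at most $Ck$ patches, each of measure at most $C/k$, with no point in more than $C$ of them. Each prior has a fixed number of layers, so Lemma B.1 applies. The constant $C_0$ below is the one in that lemma.

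We use two kinds of random field. Take a smooth $\vartheta$ supported in $(-1,1)$ with $\sum_{j\in\mathbb Z}\vartheta(r-j)^2=1$. For dyadic $h\le1/4$, form tensor products on $[0,1]^q$ of the periodized functions $\vartheta(\cdot/h-j)$. Pair each product with its translate by $1/2$ in the first coordinate, and take the difference. Paired functions have disjoint supports, so the squares of the differences sum to one. An *$x$-field* $\xi$ is the sum of these differences multiplied by independent fair signs. It forms a layer of size $h^{-q}$.

A *$v$-field* $\zeta$ is built in the same way on $[0,1]^p$, separately for each value of $z^d$. The pairing is by translation in the first coordinate of $z^c$ or, if $m=0$, by matching the values of $z^d$ in pairs. It forms a layer of size $Lh^{-p}$. Both fields are symmetrically distributed, and
$$E\xi(x)^2=E\zeta(v)^2=1,\qquad\int\xi\,dx=\int\zeta\,dz=0,\qquad h^\nu\xi,\ h^\nu\zeta\in\mathcal H^\nu(C_\nu)\quad(\nu\ge0).$$
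When a size is prescribed, the bandwidth is rounded down to a dyadic value.

### Proof of Theorem 2.1

Suppose $A>1/2$. In Lemma A.1 below, take $h_1=h_0$ and $h_1'=h_0'$. Then $h_0\le h_1'$ by (A3)(ii). The second term of (A.4) is $o(1/n)$, and for small $\varepsilon$,
$$B_n\lesssim n^{-(\alpha+\beta)/q+C\varepsilon}+n^{-A+C\varepsilon}+n^{-1}=o(n^{-1/2}).$$
The averages of $\phi_P$ over $\mathcal I$ and over the full sample differ by $o_p(n^{-1/2})$, because $n-|\mathcal I|=o(n)$. Truncation is inactive with probability tending to one. All these statements are uniform in $P$, which proves (2.1).

Suppose $A\le1/2$, and use the prior of Lemma A.2. Let $\phi^0(o)=2(2t-1)y$, whose mean under $p_\pm$ is $\pm T_0$. Since $D$ and $G$ tend uniformly to zero, so does $\phi_P-\phi^0$. An estimator satisfying (2.1) would therefore satisfy, under $M_\pm$,
$$\hat\tau-\frac1n\sum_i\phi^0(o_i)=\pm T_1+o_p(n^{-1/2})=\pm c_*\Delta+o_p(\Delta),$$
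where we used $\Delta\gtrsim n^{-1/2}$. The sign of this statistic would be a consistent test, contradicting $H^2\le1/4$. ∎

### Proof of Theorem 2.2

The lower bound follows from (A.2), using Lemma A.2 if $\gamma>0$ and Lemma A.3 if $\gamma=0$, with $Q$ arbitrarily large.

For the upper bound put $s=(1-2A)/(1+2\kappa)$, so that $\rho=(1-s)/2=A+\kappa s$. We apply Lemma A.1 with one of two choices.

- If $\kappa=a$, take $k_1\asymp n^{1+s}$ and $h_1'=h_0'$.
- If $\kappa=b>a$, take $k_1'\asymp n^{1+s}$ and $h_1=h_0$. Then $h_0\le h_1'$ for small $\varepsilon$, by (A.5) below.

In both cases the second term of (A.4) is $O(n^{s-1}\log^2n)$, and
$$B_n\lesssim n^{C\varepsilon}\big(n^{-1/2}+n^{-A-\kappa s}+n^{-A-e}\big).$$
The exceptional pilot event contributes $O(n^{-2})$ to the risk of the truncated estimator. Since $\varepsilon$ is arbitrary, the upper bound follows.

Finally, $\rho-A=\kappa(1-2A)/(1+2\kappa)$. In case (i) this is less than $a/(1+2a)=e_1$. In case (ii) it is at most $a(1-2a)/(1+2a)<1/11\le e_1$, because $22a^2-9a+1>0$ for all $a$. Case (iii) follows from $\rho<1/2$. ∎

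### Proof of Theorem 2.3

Let $\psi(z)=\sqrt2\cos(2\pi z_1^c)$. If $m=0$, let $\psi$ instead equal $1$ on half of the cells and $-1$ on the rest. Take an $x$-field $\xi$ of size $k=C_0n^{2/(1+2a)}$ and bandwidth $h$, and put
$$D=ch^\alpha\xi,\qquad F=ch^\gamma\xi\psi,\qquad G=c\psi,\qquad\Delta=c^3h^{\alpha+\gamma}.$$
For small $c$, the laws (A.1) lie in $\mathcal P_n$.

Integrating out $z$ gives (A.1) with $(D,F,G)$ replaced by $(D,0,c^2h^\gamma\xi)$, and leaves $T_0$ and $T_1$ unchanged. For this reduced density, each term of $d$ has odd degree in the outcome perturbation. By the symmetry of $\xi$ it also has odd degree in $D$. Hence $|d|\le C^\ell\Delta$. Moreover $d=0$ unless two points share a patch.

Lemma B.1 now gives $H^2\lesssim\Delta^2n^2/k\lesssim c^6$ for the reduced data. Also $T_0=0$, $ET_1=\Delta/2$ and $\operatorname{var}(T_1)\lesssim1/k=o(\Delta^2)$, because $a<1/2$. The argument for (A.2) gives risk at least of order $\Delta\asymp n^{-2a/(1+2a)}$. ∎

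It remains to prove the three lemmas used above. In the first, $h_0,h_1$ and $k_1=k(h_1)$ refer to $w$, and primed quantities refer to $g_1$. Put $\lambda=n^{-e_1}\log n$ if $h_1<h_0$, and $\lambda=0$ otherwise. Define $\lambda'$ in the same way from $e_2$. We allow $h_1'<h_0'$ only if $\gamma>0$.

**Lemma A.1** *Suppose $h_0\le h_1'$, and let*
$$B_n=h_0^{\alpha+\beta}+\big(h_1^{\alpha+\gamma}+\lambda h_0^{\alpha+\gamma}\big)\big\{(h_1')^\beta+\lambda'(h_0')^\beta\big\}+n^{-1}. \tag{A.3}$$
*Conditionally on the pilot block, outside a pilot event of probability $O(n^{-2})$,*
$$E\Big(\hat\tau_1-\hat\tau_0-\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\phi_P(o_i)\Big)^2\lesssim B_n^2+\frac1N\Big(n^{-c}+\frac{k_1+k_1'}N+\frac{k_1k_1'}{N^2}\Big). \tag{A.4}$$

Proof: It suffices to treat one arm. Write $g=g_1$, $\bar w=E\hat w$ and $\bar g=E\hat g$. Given the pilot block, $\hat w$ and $\hat g$ are independent. By Lemma B.2, $\|\bar w-w\|_\infty+\|\bar g-g\|_\infty\lesssim n^{-c}$, and
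$$\mathcal E_w:=\sup_xE(\hat w-w)^2\lesssim n^{-c}+\frac{k_1}N,\qquad\mathcal E_g:=\sup_vE(\hat g-g)^2\lesssim n^{-c}+\frac{k_1'}N.$$

The summand in (2.5) differs from its value at $(w,g)$ by
$$(\hat g-g)(1-tw)+t(\hat w-w)(y-\hat g).$$
Given all the blocks, this difference has mean $-\langle\hat w-w,\hat g-g\rangle$. Its centered average over $\mathcal I$ has second moment $O\{(\mathcal E_w+\mathcal E_g+\mathcal E_w\mathcal E_g)/n\}$. Next,
$$\langle\hat w-w,\hat g-g\rangle=\langle\hat w-\bar w,\hat g-g\rangle+\langle\bar w-w,\hat g-\bar g\rangle+\langle\bar w-w,\bar g-g\rangle.$$
By Lemma B.2(iii), the first two terms have second moments of order at most $(1+k_1/N)\mathcal E_g/N$ and $(1+k_1'/N)n^{-c}/N$. All these contributions are covered by (A.4).

For the last term, Lemma B.2(i) gives $\|\bar g-g\|_\infty\lesssim(h_1')^\beta+\lambda'(h_0')^\beta+n^{-1}$. It also expresses $w-\bar w$, up to $O(1/n)$, as the sum of two projection residuals. One is at bandwidth $h_1$ and has size $O(h_1^\alpha)$. The other is at bandwidth $h_0$ and has size $O(\lambda h_0^\alpha)$. Since $\bar g$ is piecewise polynomial at bandwidth $h_1'\ge h_0$, Lemma B.3 applies to both. The last term is therefore $O(B_n)$. ∎

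**Lemma A.2** *Suppose $A\le1/2$. Let $\bar\kappa=\max(a,b)$ and $s=(1-2A)/(1+2\bar\kappa)$. For every integer $Q\ge1$ there is a $\Delta$-hard prior with*
$$\Delta\asymp n^{-(1-s)/2-s/(2Q)}\gtrsim n^{-1/2},$$
*under which $D$ and $G$ tend uniformly to zero.*

Proof: *Step 1: the chain.* For $j=0,\dots,Q$, take independent $x$-fields $\xi_j$ and $v$-fields $\zeta_j$, with bandwidths $h_j$ and $h_j'$ and sizes
$$k_j=C_0n^{1+s(1-j/Q)},\qquad k_j'=C_0n^{1+sj/Q}.$$
Arrange them in the chain
$$\xi_0-\zeta_0-\xi_1-\zeta_1-\cdots-\xi_Q-\zeta_Q .$$
Thus $(i,j)$ is an edge, joining $\xi_i$ to $\zeta_j$, when $i=j$ or $i=j+1$. Put $\Delta=c_1n^{-(1-s)/2-s/(2Q)}$ and
$$\delta_i=ch_i^\alpha,\qquad\eta_j=c(h_j')^\beta,\qquad\sigma_{ij}=(-1)^{i-j}\frac{\Delta}{\delta_i\eta_j},$$
$$D=\sum_i\delta_i\xi_i,\qquad G=\sum_j\eta_j\zeta_j,\qquad F=\sum_{\text{edges}}\sigma_{ij}\xi_i\zeta_j .$$
We fix $C_0$ first, then a small $c$, and then a small $c_1$.

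*Step 2: smoothness.* We have $A+\bar\kappa s=(1-s)/2$. Hence $a+b(1+s-\theta)\le1/2<(\alpha+\beta)/q$. Since $a\ge\alpha/q$, it follows that
$$(1+s-\theta)/p<1/q. \tag{A.5}$$
Thus $h_j'\ge n^{-1/q}\ge h_i$ for all $i$ and $j$. On an edge we have $i\ge j$, so
$$h_i^{\alpha+\gamma}(h_j')^\beta\gtrsim n^{-A-as(1-j/Q)-bsj/Q}\ge n^{-(1-s)/2}.$$
For small $c_1$ this gives $|\sigma_{ij}|\le ch_i^\gamma$. The required Hölder norms of $D$, $F$ and $G$ are then $O(c)$, so the laws lie in $\mathcal P_n$. All the coefficients $\delta_i,\eta_j,\sigma_{ij}$ are at most one in absolute value.

*Step 3: cancellation.* Let $E_\xi$ and $E_\zeta$ average over the $x$-fields and the $v$-fields. Each interior vertex of the chain meets two edges of opposite sign. Therefore, at every point,
$$E_\zeta(FG)=\Delta\xi_0/\delta_0,\qquad E_\xi(FD)=\Delta\zeta_Q/\eta_Q. \tag{A.6}$$
It follows that $ET_0=0$ and $ET_1=\Delta/2$. By Lemma B.1, both variances are $o(1/n)=o(\Delta^2)$.

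We claim that $d=0$ unless the points contain one of the following configurations.

(a) Two points share a patch of $\xi_0$ or of $\zeta_Q$.

(b) For some edge $(i,j)$, one point shares a $\xi_i$-patch with a second point and a $\zeta_j$-patch with a third.

(c) For some edge $(i,j)$, two points share both a $\xi_i$-patch and a $\zeta_j$-patch.

Suppose none occurs. The density (A.1) is $1+D+F+FD$ at a control observation and $1+F\pm y(G+FG)$ at a treated one. At a given point, each of
$$F,\qquad FD-E_\xi(FD),\qquad FG-E_\zeta(FG)$$
is a linear combination of square-free monomials in the random signs. Each monomial contains a sign of $\xi_i$ and a sign of $\zeta_j$ for some edge $(i,j)$, and both patches contain the point. Since (b) and (c) fail, one of these two patches contains no other point. The monomial therefore contributes zero to $E\prod p_\pm$. Since (a) fails, the two terms in (A.6) also contribute zero. What remains is
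$$E\prod_{t_l=0}\{1+D(x_l)\}\ \cdot\ E\prod_{t_l=1}\{1\pm y_lG(v_l)\}.$$
This does not depend on $\pm$, because $G$ is symmetrically distributed. The claim follows.

The pairs in (a) have measure $O(n^{-1-s})$. The triples in (b) have measure $O\{1/(k_ik_j')\}=O(n^{-2-s+s/Q})$. The pairs in (c) have measure of order at most
$$\frac{h_i^q(h_j')^m}{L}\asymp\frac{(h_j')^{-q}}{k_ik_j'}\le\frac n{k_ik_j'}.$$
In each case, $n^r$ times the measure is $O(n^{1-s+s/Q})$, where $r$ is the number of points in the configuration.

*Step 4: the size of $d$.* Regard $d$ as a polynomial in the variables $\delta_i,\eta_j,\sigma_{ij}$. The absolute values of its coefficients sum to at most $C^\ell$.

Add two terminal vertices to the chain. Represent $\delta_i$ by an edge from the first terminal to $\xi_i$, represent $\eta_j$ by an edge from $\zeta_j$ to the second terminal, and represent $\sigma_{ij}$ by the edge $(i,j)$. A monomial is then a multigraph. Because the fields are independent and symmetric, its coefficient vanishes unless every field has even degree. It appears in $d$ only if the second terminal has odd degree.

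The terminals are then the only vertices of odd degree, so the multigraph contains a simple path between them. Write its edges as $\delta_i,\sigma_{(1)},\dots,\sigma_{(2l+1)},\eta_j$. The definition of $\sigma_{ij}$ gives the telescoping identity
$$|\sigma_{(1)}\sigma_{(3)}\cdots\sigma_{(2l+1)}|=\frac{\Delta}{\delta_i\eta_j}\,|\sigma_{(2)}\sigma_{(4)}\cdots\sigma_{(2l)}|.$$
The product along the path thus has absolute value $\Delta(\sigma_{(2)}\sigma_{(4)}\cdots\sigma_{(2l)})^2\le\Delta$. The other factors are at most one in absolute value, so $|d|\le C^\ell\Delta$.

Lemma B.1 now yields $H^2\le C\Delta^2n^{1-s+s/Q}=Cc_1^2$, which is at most $1/4$ for small $c_1$. ∎

**Lemma A.3** *Suppose $\gamma=0$ and $A<1/2$, and let $s=(1-2A)/(1+2a)$. For every sufficiently large integer $Q$ there is a $\Delta$-hard prior with $\Delta\asymp n^{-\rho-bs/Q}$.*

Proof: Take an $x$-field $\xi$ of size $C_0n^{1+s}$ and bandwidth $h$. For each value of $z^d$, partition $[0,1]^p$ into dyadic cubes of side $h'$, where $L(h')^{-p}\asymp k'=C_0n^{1+s/Q}$. Match the cubes in pairs that have the same projection on $x^c$. Each pair is a patch.

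On patch $j$, let $\chi_j$ equal $1$ on the first cube and $-1$ on the second. Let $\psi_j$ be $\chi_j$ times a fixed nonzero smooth bump, rescaled to the interior of each cube.

Let $W$ be uniform on $[-1/8,1/8]$. Take the residual of $1/(1-W^2)$ after least squares projection on the polynomials of degree at most $Q$. Multiply it by a positive constant to obtain $\varpi(W)$ with $|\varpi|\le1$. Then
$$E[\varpi(W)W^l]=0\quad(0\le l\le Q),\qquad E[\varpi(W)/(1-W^2)]>0. \tag{A.7}$$
Attach to each patch an independent triple $(W_j,U_j,V_j)$. Here $W_j$ is distributed as $W$, $V_j$ is a sign with $E(V_j\mid W_j)=\varpi(W_j)$, and $U_j$ is a fair sign independent of both. Put
$$\Lambda=1+\sum_jW_j\chi_j,\qquad\zeta=\sum_jU_j\psi_j,\qquad\tilde\zeta=\sum_jU_jV_j\psi_j,$$
$$D=\delta\xi,\qquad F=\Lambda-1+\sigma\xi\zeta,\qquad G=\eta\tilde\zeta/\Lambda,$$
with $\delta=ch^\alpha$, $\sigma=c$ and $\eta=c(h')^\beta$.

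Since $\Lambda$ is constant on each cube, $G$ is smooth. No smoothness is required of $F$. The laws therefore lie in $\mathcal P_n$ for small $c$.

Let $\Delta=\delta\sigma\eta$, which is of order $n^{-A-as-bs/Q}=n^{-\rho-bs/Q}$. Direct calculation gives $ET_0=0$ and
$$ET_1=\frac\Delta2\,E\Big[\frac{\varpi(W)}{1-W^2}\Big]\int\sum_j\psi_j^2,$$
which is a fixed positive multiple of $\Delta$. By Lemma B.1 both variances are $o(1/n)$. This is $o(\Delta^2)$ once $\rho+bs/Q\le1/2$.

Consider a monomial $\delta^{l_1}\sigma^{l_2}\eta^{l_3}$ in $d$. The exponent $l_3$ is odd. Symmetry of the $U_j$ forces $l_2+l_3$ to be even, and symmetry of $\xi$ forces $l_1+l_2$ to be even. All three exponents are thus odd, and $|d|\le C^\ell\Delta$.

Suppose no two points share a $\xi$-patch. We can then average over $\xi$ one observation at a time. This replaces (A.1) by $\Lambda+\delta\sigma\zeta$ at a control observation and by $\Lambda\pm y\eta\tilde\zeta$ at a treated one. If patch $j$ contains at most $Q$ points, the part of their product that depends on $\pm$ is $V_j$ times a polynomial in $(U_j,W_j)$ of degree at most $Q$ in $W_j$. Its mean is zero by (A.7).

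Hence $d=0$ unless two points share a $\xi$-patch or $Q+1$ points lie in one pair of cubes. Lemma B.1 gives
$$H^2\lesssim\Delta^2\{n^{1-s}+n^{Q+1}(k')^{-Q}\}\lesssim\Delta^2n^{1-s}\to0,$$
because $\rho=(1-s)/2$. ∎

## B Appendix B

**Lemma B.1** *Consider a prior as in Appendix A with a fixed number of layers, the smallest of size $k_*$. If $|G|\le\bar G$, then*
$$\operatorname{var}(T_0)+\operatorname{var}(T_1)\lesssim\bar G^2/k_*.$$
*Suppose further that $|d(o_1,\dots,o_\ell)|\le C^\ell\Delta$ for all $\ell$. Let $\mathcal W_j$, for $j$ in a fixed finite set, be sets of $r_j$-tuples of covariate values, with $r_j$ fixed and product measure $|\mathcal W_j|$. Suppose $d=0$ unless, for some $j$, some $r_j$ of the points form a tuple in $\mathcal W_j$. There is a constant $C_0$ such that $k_*\ge C_0n$ implies*
$$H^2\lesssim\Delta^2\sum_jn^{r_j}|\mathcal W_j|.$$

Proof: Changing one latent variable in a layer of size $k$ changes $T_0$ and $T_1$ by $O(\bar G/k)$. The Efron–Stein inequality gives the variance bound.

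The variables $(v_i,t_i)_{i\le n}$ have the same law under $M_+$ and $M_-$, so we condition on them. Link two points if they share a patch. Outcomes in different connected components are then independent.

In a component of size $\ell$, the outcomes have conditional density $m_\pm/\bar m$. Here $m_\pm=E\prod p_\pm\ge2^{-\ell}$, and $\bar m$ is the common average of $m_\pm$ over the outcomes. The squared Hellinger distance for that component is at most $4^\ell$ times the average of $d^2$ over the outcomes. Squared Hellinger distance is subadditive over independent components, and any $\ell$ of the pairs $(v_i,t_i)$ have joint density at most $2^\ell$. Hence
$$H^2\le\sum_{\ell=1}^n\binom n\ell8^\ell\int_{\text{connected}}d(o_1,\dots,o_\ell)^2\,do_1\cdots do_\ell. \tag{B.1}$$

Fix one of the sets, say $\mathcal W$, consisting of $r$-tuples. There are at most $\ell^r$ choices for the indices of the tuple. A connected graph has a spanning forest rooted at those indices, and there are at most $\ell^{\ell-r}$ such forests. The points linked to a given point form a set of measure $O(1/k_*)$. Integrating out the leaves one at a time, we find that the connected configurations containing a tuple of $\mathcal W$ have measure at most $\ell^\ell|\mathcal W|(C/k_*)^{\ell-r}$.

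Since $\binom n\ell\ell^\ell\le(3n)^\ell$, their contribution to (B.1) is at most
$$C\Delta^2n^r|\mathcal W|\sum_{\ell\ge r}(Cn/k_*)^{\ell-r}.$$
The series is bounded when $C_0$ is large. ∎

### The pilot estimates

The matrix $\Omega_h$ is block diagonal, with blocks of fixed size and eigenvalues bounded above and away from zero. Each summand in an entry of $\hat\Omega_{h_0}$ has size and variance $O(k(h_0))$. Bernstein's inequality and a union bound give, with probability $1-O(n^{-2})$,
$$\|\hat\Omega_{h_0}-\Omega_{h_0}\|\lesssim\sqrt{k(h_0)\log n/N}\lesssim n^{-\varepsilon/3}.$$

The subdensity $f_1$ has Hölder smoothness $\varsigma=\alpha$ in the case of $w$, and $\varsigma=\min(\alpha,\gamma)$ in the case of $g_1$. When $h_1<h_0$, let $\hat f_1$ be its orthogonal series estimator on piecewise polynomials of degree $\lceil\alpha\rceil$, at a bandwidth $h$ with $h^{2\varsigma}\asymp k(h)/n$. The same inequality shows that its uniform error is
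$$O\big(h^\varsigma+\sqrt{k(h)\log n/N}\big)$$
with probability $1-O(n^{-2})$. This is $O(\lambda)$ for $w$ and $O(\lambda')$ for $g_1$, and it bounds $\|\hat\Omega_{h_1}-\Omega_{h_1}\|$. From now on we condition on a pilot block for which these bounds hold.

For $l=0,1$, let $\Pi_l$ be the $\langle\cdot,\cdot\rangle$-projection on the span of $\Psi_{h_l}$, and let $S_l\chi(v)=\langle\mathcal K_{h_l}(v,\cdot),\chi\rangle$. The kernels of $S_l$ and $\Pi_l$ are symmetric, are $O(k(h_l))$, and vanish unless their arguments share a cell. Both operators are therefore self-adjoint and bounded in $L^2$ and in the supremum norm. Moreover,
$$S_l\Pi_l=\Pi_lS_l=S_l,\qquad\|S_l-\Pi_l\|_{\infty\to\infty}\lesssim\|\hat\Omega_{h_l}-\Omega_{h_l}\|. \tag{B.2}$$

**Lemma B.2** *Let $\hat u$ be the final iterate of (2.4) and let $\bar u=E\hat u$. Put $\nu=\alpha$ if $u=w$. If $u=g_1$, put $\nu=\beta$ and read $\lambda,h_0,h_1,k_1$ as the primed quantities. Then:*

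*(i) $u-\bar u=(I-\Pi_1)u+(I-\Pi_0)\varrho+O(1/n)$ uniformly, where $\|(I-\Pi_1)u\|_\infty\lesssim h_1^\nu$ and $\|\varrho\|_\infty\lesssim\lambda h_0^\nu$;*

*(ii) $\sup_v\operatorname{var}\hat u(v)\lesssim k_1/N$;*

*(iii) $\operatorname{var}\langle\hat u,\chi\rangle\lesssim(1+k_1/N)\langle\chi,\chi\rangle/N$ for every nonrandom $\chi(x,z)$.*

Proof: Let $S_{(j)}$ and $k_{(j)}$ be the operator and the number of cells used at step $j$. By (2.3),
$$\hat u_j=\hat u_{j-1}+S_{(j)}(u-\hat u_{j-1})+Z_j, \tag{B.3}$$
where $Z_j$ has mean zero given the earlier blocks. Thus
$$u-\bar u=(I-S_0)^J(I-S_1)(I-S_0)^Ju.$$
By (B.2), $(I-S_0)^J=I-\Pi_0+(\Pi_0-S_0)^J$, and the last operator has norm $O(1/n)$. Since the polynomial spaces are nested,
$$(I-\Pi_0)(I-S_1)(I-\Pi_0)u=(I-\Pi_1)u+(I-\Pi_0)\varrho,\qquad\varrho=(\Pi_1-S_1)(I-\Pi_0)u.$$
Taylor approximation on each cell gives $\|(I-\Pi_l)u\|_\infty\lesssim h_l^\nu$. If $h_1=h_0$, then $\varrho=0$. Otherwise (B.2) gives the bound on $\varrho$. This proves (i).

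Let $\mathcal M_j=\sup_vE\hat u_j(v)^2$. Since $\int\mathcal K_h(v,v')^2dv'\lesssim k(h)$,
$$\sup_vEZ_j(v)^2\lesssim(k_{(j)}/N)(1+\mathcal M_{j-1}).$$
By Minkowski's inequality, each $S_{(j)}$ is bounded in the norm $\sup_v\{E(\cdot)^2\}^{1/2}$. Hence (B.3) gives $\mathcal M_j\lesssim(1+k_{(j)}/N)(1+\mathcal M_{j-1})$.

Because $k(h_0)\le\min(k_1,N)$, we obtain $\mathcal M_j\lesssim1$ for $j\le J$ and $\mathcal M_j\lesssim1+k_1/N$ afterwards. It follows that $\sup_vEZ_j(v)^2\lesssim k_1/N$ at every step. Part (ii) now follows from
$$\hat u-\bar u=\sum_j(I-S_{(2J+1)})\cdots(I-S_{(j+1)})Z_j. \tag{B.4}$$

For (iii) with $u=w$, first replace $\chi$ by its conditional mean given $x$, which does not increase its norm. By (B.4) and self-adjointness, $\langle\hat u-\bar u,\chi\rangle=\sum_j\langle Z_j,\chi_j\rangle$ for nonrandom $\chi_j$ with $\langle\chi_j,\chi_j\rangle\lesssim\langle\chi,\chi\rangle$. The $j$th term is the conditionally centered average over $I_j$ of
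$$(S_{(j)}\chi_j)(v_i)\{Y_i-t_i\hat u_{j-1}(v_i)\}.$$
Its variance is $O\{(1+\mathcal M_{j-1})\langle\chi,\chi\rangle/N\}$, which proves (iii). ∎

**Lemma B.3** *Let $\bar g$ be a piecewise polynomial in $(x,z)$ of degree $\lceil\beta\rceil$ at a dyadic bandwidth $h'\ge h$. Let $r(x)$ be bounded and orthogonal, under $\langle\cdot,\cdot\rangle$, to the piecewise polynomials in $x$ of degree $\lceil\beta\rceil+\lceil\gamma\rceil$ at the dyadic bandwidth $h$. Then*
$$|\langle r,g_1-\bar g\rangle|\lesssim\|r\|_\infty\big(h^\beta+h^\gamma\|g_1-\bar g\|_\infty\big).$$

Proof: By (A1), the conditional density of $z$ given $x$ among the treated is $f(z|x)$. Hence $\langle r,g_1-\bar g\rangle=\langle r,\Gamma\rangle$, where
$$\Gamma(x)=\int(g_1-\bar g)(x,z)f(z|x)\,dz.$$

Fix an $x$-cell of side $h$ and a value of $z$. On this cell $\bar g(\cdot,z)$ is a polynomial. Taylor expansion in $x^c$ gives
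$$g_1-\bar g=P_z+O(h^\beta),\qquad f(z|\cdot)=P_z'+O(h^\gamma),$$
where $P_z$ and $P_z'$ are polynomials of degrees at most $\lceil\beta\rceil$ and $\lceil\gamma\rceil$. If $\gamma=0$, take $P_z'=0$.

On the cell, $|P_z|\le\|g_1-\bar g\|_\infty+Ch^\beta$. Therefore
$$\Gamma=\int P_zP_z'\,dz+O\big(h^\beta+h^\gamma\|g_1-\bar g\|_\infty\big).$$
The integral is a polynomial of degree at most $\lceil\beta\rceil+\lceil\gamma\rceil$ on each cell, so it is orthogonal to $r$. ∎

## REFERENCES

Aronow, P. M. and P. Lopatto (2026), "Nearly-minimax variance estimation under rough random design," arXiv:2607.13170.

Hahn, J. (1998), "On the role of the propensity score in efficient semiparametric estimation of average treatment effects," *Econometrica* 66, 315–331.

Hahn, J. (2004), "Functional restriction and efficiency in causal inference," *Review of Economics and Statistics* 86, 73–76.

Hall, P., Q. Li and J. Racine (2007), "Nonparametric estimation of regression functions in the presence of irrelevant regressors," *Review of Economics and Statistics* 89, 784–789.

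Hou, Y. and Z. Li (2026), "Minimax rates for pointwise CATE estimation: the role of design smoothness," arXiv:2610.18623.

Li, Q., J. Racine and J. Wooldridge (2004), "Efficient estimation of average treatment effects with mixed categorical and continuous data," manuscript. Revised version in *Journal of Business and Economic Statistics* 27 (2009), 206–223.

Liu, L., R. Mukherjee, W. K. Newey and J. M. Robins (2017), "Semiparametric efficient empirical higher order influence function estimators," arXiv:1705.07577.

McClean, A., S. Balakrishnan, E. H. Kennedy and L. Wasserman (2024), "Double cross-fit doubly robust estimators: beyond series regression," arXiv:2403.15175.

McGrath, S. and R. Mukherjee (2022), "Nuisance function tuning and sample splitting for optimally estimating a doubly robust functional," arXiv:2212.14857.

Newey, W. K. and J. M. Robins (2018), "Cross-fitting and fast remainder rates for semiparametric estimation," arXiv:1801.09138.

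Robins, J., L. Li, E. Tchetgen Tchetgen and A. van der Vaart (2008), "Higher order influence functions and minimax estimation of nonlinear functionals," *IMS Collections* 2, 335–421.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009), "Semiparametric minimax rates," *Electronic Journal of Statistics* 3, 1305–1321.

Shen, Y., C. Gao, D. Witten and F. Han (2020), "Optimal estimation of variance in nonparametric regression with random design," *Annals of Statistics* 48, 3589–3618.

Zeng, Z., S. Balakrishnan, Y. Han and E. H. Kennedy (2024), "Causal inference with high-dimensional discrete covariates," arXiv:2405.00118.
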